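# Run-Specific LoRA Provenance: Low Rank, Accuracy, and Hard Negatives

Claude

*Autonomous unpublished manuscript*

## Abstract

A test for reuse of a low-rank adaptation (LoRA) update should survive merging and compression. It should also pass over adapters trained independently on the same backbone and task. Cosine scores confuse these two cases. We show that low rank itself separates them, with no embedded watermark.

We assume that the backbone's attention heads are rotated uniformly at random. A merger learns about the rotations only through the registered adapter and a limited number of further bits. The merger and the accuracy criterion are otherwise arbitrary. An owner with the backbone and $m$ training runs can then trace, with high probability, any merged update that is accurate and sufficiently specific to this orientation.

For rank below half the head width, the false-positive rate is at most $\omega/m$, where $\omega$ is the largest number of runs whose column spaces share a direction in one head. This rate is optimal in the worst case over accuracy criteria. For fixed $m$, error level, number of bits, and separation between runs, the detector makes polynomially many accuracy evaluations.

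## 1. Introduction

An adapter that leaves its owner is often summed with other adapters, truncated, pruned, or quantized. The owner may later want to know whether a given update was built from it. Similarity of weights does not settle this, because anyone who trains on the same backbone and task obtains similar weights.

Kawamoto, Watanabe, and Kera [1] ask when adapters from different backbones can be shared while their contributions stay distinguishable. They derive cross-backbone near-orthogonality from attention symmetries and detect contributions by inner products. Their tests separate a present adapter from an absent one perfectly. Against *hard negatives*, which replace the adapter by an independent run, their best test detects 52% of reuses at a 5% false-positive target. That experiment uses one fixed compression method. This leaves a basic question: can a particular run be recognized after arbitrary processing of its weights, given only that the result still works?

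Our approach is to test what the adapter does not reveal. A rank-$r$ adapter occupies at most $r$ of the $d$ directions in each attention head. It says nothing about how the backbone is oriented in the other directions. The accuracy of anything computed from the adapter therefore has the same distribution after those directions are rotated at random.

Different runs hide different directions. An update that tolerated the hidden rotations of several runs, applied repeatedly, would work on a substantial fraction of all orientations. An update specific to one orientation must therefore fail this invariance for most runs, and each failure clears a run. We turn this argument into a finite test.

The results assume a uniformly rotated backbone whose orientation the merger does not otherwise know. The owner can arrange the uniform rotation without changing any prediction. Mergers that read the backbone weights or train further on the backbone are not covered, beyond a budget of $q$ bits.

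Under these assumptions, our contributions are:

- **A detector for arbitrary mergers and accuracy criteria.** It traces accurate updates that are specific to the backbone's orientation. It needs no linearization and no change to training (Theorem 1).
- **The optimal false-positive rate.** For $r<d/2$, the rate $\omega/m$ is attainable, and no smaller rate is attainable for all accuracy criteria as the miss probability tends to zero (Theorems 2 and 3). Generic SGD runs have $\omega=1$ under a gradient-rank condition.
- **A price for erasing provenance.** Without the adapter, producing an update that works on only a fraction $\mu$ of orientations needs about $\log_2(1/\mu)$ bits about the backbone. Producing one from the adapter while evading detection still needs a fraction $\gamma$ of these bits, up to an additive term. The constant $\gamma$ depends only on the runs' column spaces.

## 2. Related Work

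**Adapter composition.** LoRA [2] updates are commonly combined by sums, sign-based pruning [3], or random dropping [4]. Sums across backbones nearly preserve accuracy [5], also after SVD truncation [1]. These rules read only adapter weights, so our model includes them.

**Provenance tests.** Zhu et al. [6] use permutation equivariance to obtain exact p-values for independence of two models. Their exact test can be evaded by transforming the weights, and their robust variant is validated empirically. We use symmetry under the opposite hypothesis: it bounds the probability of clearing the true source. Yao et al. [7] look for traces of training order in an adapter's outputs, with independently trained shadow adapters as controls. We also use extra runs. To our knowledge, no earlier test for unmarked adapters has a detection guarantee against arbitrary processing of the weights.

**Watermarks and tracing.** Christ et al. [8] prove that a Gaussian weight watermark is unremovable. Their weight-level theorem assumes a Gaussian posterior for the attacker and measures quality by Euclidean distance. Tracing attacks on accurate mean estimates likewise rely on uncertainty about a hidden parameter [9]. Here symmetry supplies the uncertainty, nothing is added to the adapter, and quality is an arbitrary set. Fernandez et al. [10] use function-preserving transformations to mark whole models. Zhang et al. [11] remove watermarks using quality and perturbation oracles. Our bit budget bounds how much such feedback an attack needs.

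**Tools.** The test combines exchangeable Monte Carlo testing [12] with the And–Or tree recursion of peeling decoders [13]. Its analysis uses Brascamp–Lieb inequalities on compact groups [14]. Related decompositions of finite sets into parts with small sections appear in [15]. For the qualitative inequality in Theorem 2, we use an entropy comparison argument from [16], the duality of [17], and an integrability argument of the kind used in [18].

## 3. Tracing Accurate Updates

**Notation.** Updates carry the Frobenius inner product. We write $\operatorname{vol}$ for Haar probability measure, and integrals over groups use this measure. Logarithms are natural unless a base is shown. All sets and maps are measurable.

### 3.1. Attention symmetries and derived updates

A Q/V update $y$ consists of $L$ head blocks $y_b$, each with $d\ge3$ rows. The group $G=SO(d)^L$ acts by $(gy)_b=g_by_b$. Rotating a head's query and key projections together preserves its output, as does rotating its value projection and compensating in the output projection [19]. Each $g\in G$ thus gives an equivalent backbone, on which $gy$ acts exactly as $y$ acts on the reference backbone.

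Fix a set $\mathcal R$ of *accurate* updates for the reference backbone. For example, $\mathcal R$ may contain all updates whose test accuracy exceeds a threshold. An update $Y$ is accurate for the orientations in

$$
S_Y=\{g\in G:\ g^{-1}Y\in\mathcal R\}.
$$

The owner has $m\ge2$ nonzero adapters $\tau'_1,\dots,\tau'_m$ of rank at most $r$, in reference coordinates. We treat these runs, including their factors $\mathbf B'$ and $\mathbf A'$, as fixed. Let $V_{s,b}\subset\mathbb R^d$ be the column space of block $b$ of $\mathbf B'_s$, and put

$$
H_s=\{h\in G:\ h_bv=v\text{ for all }b\text{ and all }v\in V_{s,b}\}=\prod_b SO(V_{s,b}^{\perp}).
$$

Every $h\in H_s$ fixes run $s$ and its factors.

**Assumptions.**

*(A1) Uniform orientation.* The deployed backbone has a Haar-distributed orientation $P\in G$. The deployed runs are $\tau_s=P\tau'_s$.

*(A2) Limited access.* An update *derived from run $s$ with $q$ bits* has the form

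$$
Y=F(\tau_s,Z,u).
$$

The map $F$ is arbitrary, $Z$ is independent of $P$, and $u\in\{0,1\}^q$ is any function of $(P,Z)$.

The owner can enforce (A1) by training with any optimizer, including AdamW, and then applying one random rotation to the backbone and the runs. This assumption is stronger than the signed-permutation model of [1]. Section 3.4 explains why that model does not suffice.

In (A2), $F$ may depend on the task data, the reference backbone, and all reference runs. The variable $Z$ holds the merger's randomness and adapters from independently oriented backbones. The bits $u$ can hold answers to adaptive accuracy queries. The output may have any rank. We call $Y$ *accurate* if $P\in S_Y$.

**Specific updates.** An update that works for most orientations can be produced without any adapter, so it carries no evidence. For $0<\varepsilon\le1$, let

$$
U_\varepsilon=\{g\in G:\ \max_b\|g_b-I\|_{\rm op}<\varepsilon\}.
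$$

We call $Y$ *$(\mu,\varepsilon)$-specific* if $\operatorname{vol}(U_\varepsilon S_Y)\le\mu$. Thus $\mu$ bounds the chance that $Y$ works, up to tolerance $\varepsilon$, on a randomly rotated copy of the backbone.

This condition quantifies the observation that foreign adapters give little benefit [1, 5]. Suppose $\mathcal R=\{\psi\ge\theta\}$ for a $\Lambda$-Lipschitz score $\psi$. Suppose also that randomly rotated copies of $Y\ne0$ have mean score at most $\theta-\Gamma$, with $\Gamma>0$. Then $Y$ is specific with

$$
\varepsilon=\min\Big\{1,\frac{\Gamma}{2\Lambda\|Y\|}\Big\},\qquad
\mu=\exp\Big(-\frac{(d-2)\Gamma^2}{32\Lambda^2\max_b\|Y_b\|^2}\Big). \tag{1}
$$

Supplementary Sec. A.5 proves this estimate. The theorems themselves do not assume Lipschitz continuity.

**Negatives.** The owner registers and releases one run $\sigma$, chosen uniformly and independently of $P$. A query is *negative* if it is independent of $\sigma$ given $P$. This includes hard negatives trained with full access to the backbone and data.

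Our detectors output a list of runs without using $\sigma$, and report reuse if $\sigma$ is listed. A list of size at most $\ell$ therefore gives a false-positive rate of at most $\ell/m$.

### 3.2. A detector based on accuracy

Let $t\ge2$ and $0<\gamma\le1/2$. We say that $t$ runs with groups $H_1,\dots,H_t$ are *$\gamma$-separated* if

$$
\int_G\prod_{i=1}^t f_i\ \le\ \prod_{i=1}^t\|f_i\|_{(1-\gamma)t} \tag{2}
$$

for all bounded $f_i\ge0$ with $f_i(gh)=f_i(g)$ for every $h\in H_i$. Hölder's inequality gives (2) with $\gamma=0$. Section 3.3 shows when a positive value is available.

**The test for $t$ runs.** Fix integers $K\ge2$ and $N\ge1$. Assign two *directions* to each run, giving $2t$ directions. Grow a random tree with labels in $G$:

1. The root has label $P$ and has $K-1$ children in each direction.
2. A vertex created in direction $i$ has $K-1$ children in each direction other than $i$.
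3. A child of a vertex labelled $g$ has label $gh$. Here $h$ is a fresh Haar element of the group belonging to the child's direction.

A vertex is accurate if its label lies in $S_Y$. In deployed coordinates, each step rotates the parent's update at random while fixing one run's column spaces. Checking a vertex takes one accuracy evaluation on the deployed backbone.

Define depths and scores by

$$
\operatorname{dep}_j(v)=\max_{w\text{ child of }v\text{ in direction }j}\operatorname{sc}_j(w),\qquad
\operatorname{sc}_i(v)=\begin{cases}1+\min_{j\ne i}\operatorname{dep}_j(v)&v\text{ accurate},\\0&\text{otherwise}.\end{cases} \tag{3}
$$

These take values in $\{0,1,\dots,\infty\}$, with the events $\{\operatorname{sc}_i(v)\ge k\}$ defined by induction on $k$. The root's depths, truncated at $N$, depend only on the first $N$ generations.

The test *abstains* if the root is inaccurate or all its depths are at least $N$. Otherwise it selects a direction of smallest depth and *clears* the run that owns it.

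**The detector.** Apply the test to every set of $t$ runs. If any test abstains, output the empty list. Otherwise, list the runs that were never cleared.

**Theorem 1 (Tracing an accurate update).** Assume (A1)–(A2). Suppose every $t$ of the $m$ runs are $\gamma$-separated, where $2\le t\le m$. Let $0<\delta<1$ and suppose

$$
q+\log_2\frac{4m^t}{\delta}\ \le\ \gamma\log_2\frac1{e\mu}. \tag{4}
$$

Set

$$
K=\Big\lceil \frac{3\cdot2^qm^t}{\delta}\Big\rceil,\qquad D=Ld^2\log\frac3\varepsilon+\log K,\qquad N=\Big\lceil\frac{\log D}{\gamma}\Big\rceil .
$$

Then the following hold for every accuracy criterion $\mathcal R$.

1. The list has at most $t-1$ runs, so the false-positive rate is at most $(t-1)/m$.
2. If $Y$ is derived from run $s$ with $q$ bits, then
$$
\mathbb P\big(Y\text{ is accurate and }(\mu,\varepsilon)\text{-specific, and }s\text{ is not listed}\big)\le\delta .
$$
3. The detector makes at most $2tKm^t\,D^{\log(2tK)/\gamma}$ accuracy evaluations.

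We call the probability in part 2 the *miss probability*.

*Proof sketch.* If direction $i$ is selected, the root's score strictly exceeds the scores of its $K-1$ children in that direction. For a direction of the true source and a fixed value of $u$, these $K$ scores are exchangeable. The event then has probability at most $1/K$.

It remains to show that the test rarely abstains. Let $M_k$ be the probability that a uniformly labelled root is accurate and has all depths at least $k$. Inequality (2) gives

$$
M_{k+1}\le(KM_k)^{1/(1-\gamma)}.
$$

Under (4), this sequence decays doubly exponentially. The tolerance $\varepsilon$ transfers the bound from a uniform root to every root. Supplementary Sec. A.1 gives the full proof. ∎

### 3.3. Separation of training runs

Write $\Pi_{i,b}$ for the orthogonal projection onto $V_{i,b}$, and put $\Pi^\perp_{i,b}=I-\Pi_{i,b}$.

**Theorem 2 (Separation from column spaces).** Consider $t\ge2$ runs. If (2) holds on $SO(d)$ for each block, it holds on $G$ with the same $\gamma$. Moreover:

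1. Suppose every $V_{i,b}$ has dimension below $d/2$, and $\bigcap_iV_{i,b}=\{0\}$ for every $b$. Then the runs are $\gamma$-separated for some $\gamma>0$.
2. Define
$$
\lambda=\min_b\ \min_{\Omega^\top=-\Omega,\ \|\Omega\|=1}\ \frac1t\sum_{i=1}^t\|\Pi^\perp_{i,b}\Omega\Pi^\perp_{i,b}\|^2 .
$$
If $\lambda>0$, the runs are $\min\{\lambda,1/2\}$-separated.
3. Let $t=3$. In each block, concatenate orthonormal bases of the three column spaces. If these matrices have full column rank and singular values at least $\xi\in(0,1]$, then $\lambda\ge\xi^4/27$. Mutually orthogonal column spaces give $\lambda\ge1/3$.

*Proof sketch.* In part 1, the hidden rotations generate $SO(d)$. A long enough product of them has an almost uniform density, and an entropy comparison gives (2). Part 2 follows from the inequality of Barthe et al. [14]. Part 3 is a computation in the dual basis. See Supplementary Sec. A.2. ∎

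The constant in part 1 is not explicit. The bounds in parts 2 and 3 can be computed from the adapter weights and contain no factor of $d$ or $L$.

Define the *overlap* of the runs by

$$
\omega=\max_b\ \max_{v\ne0}\ \#\{s:\ v\in V_{s,b}\}.
$$

No $\omega+1$ runs share a direction. Taking $t=\omega+1$ in Theorems 1 and 2 gives the main consequence.

**Corollary 1 (Tracing at the overlap rate).** Assume (A1)–(A2), $r<d/2$, and $\omega<m$. There is $\gamma>0$, depending only on the column spaces, with the following property. For every accuracy criterion, if (4) holds with $t=\omega+1$, the detector has false-positive rate at most $\omega/m$ and miss probability at most $\delta$.

The owner can compute $\omega$ for any optimizer. For SGD, it generically takes its smallest value, even with a nonlinear loss.

**Proposition 1 (Generic runs).** Suppose the mini-batch losses are real-analytic functions of the update. Each run uses SGD with step size $\eta$ on a fixed finite mini-batch sequence, starting from $\mathbf B=0$ and an independent $\mathbf A$ with a density. Suppose that, for each run, every head block of the summed mini-batch gradients at zero update has rank at least $jr$. Then, for all but countably many $\eta$, any $j$ runs almost surely have linearly independent column spaces in every block. In particular, $j=2$ gives $\omega=1$.

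Softmax, GELU, and layer normalization with a positive stabilizer are analytic. The proof is in Supplementary Sec. A.3.

### 3.4. Limits of detection

**Theorem 3 (Lower bounds).** Assume (A1), and fix any $m$ runs.

1. For every $\mu>0$, there are $\varepsilon>0$ and a closed set $\mathcal R$ containing all the runs with the following property. Suppose a detector has miss probability at most $\delta$ for every registered run and every merger with $q=0$. Then its false-positive rate is at least $(1-\delta)\omega/m$ on some negative query. The detector may know $\sigma$ and use unlimited computation.
2. A merger that uses $q$ bits and no adapter produces an accurate $(\mu,\varepsilon)$-specific update with probability at most $2^q\mu$.
3. Suppose some $(\mu,\varepsilon)$-specific $Y_0$ has $\operatorname{vol}(S_{Y_0})=\mu_0>0$. If $2^q\ge\mu_0^{-1}\log(1/\delta)$, a merger with $q$ bits and no adapter produces a negative query that is accurate and $(\mu,\varepsilon)$-specific with probability at least $1-\delta$.

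The proof is in Supplementary Sec. A.4. Part 1 matches Corollary 1. It is a worst case over sets $\mathcal R$, and a particular network may permit a lower rate.

Parts 2 and 3 calibrate the bit budget. For closed $\mathcal R$, one can take $\mu$ arbitrarily close to $\mu_0$ by decreasing $\varepsilon$. No detector then tolerates much more than $\log_2(1/\mu)$ bits. Condition (4) reaches this limit up to the factor $\gamma$ and an additive term.

Both low rank and continuous rotations matter. If every column space has dimension at least $d-1$, the pair $(\tau'_s,\tau_s)$ determines $P$. The same is true when $P$ ranges only over signed permutations and the rows of each block are nonzero and distinct up to sign. In either case, a merger allowed by (A2) can output $Py$ for a fixed $y\in\mathcal R$. That output is accurate and negative.

## 4. Applications

We consider shared sums, mergers that hold several runs, and detection from weights alone.

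### 4.1. Hard negatives in shared sums

In [1], $r=16$ and $d=64$, so the rank condition holds. Under (A1), a sum of the registered adapter and foreign adapters is a derived update with $q=0$. It remains one after SVD truncation, pruning, quantization, or any other processing of those weights. Choosing the best of $2^q$ such candidates on the deployed backbone costs $q$ bits.

If $\omega=1$, twenty runs give a false-positive rate of at most 5% against hard negatives. If all triples of column spaces are independent, forty runs give the same rate with the explicit constant in Theorem 2(3). The number of foreign adapters affects the guarantee only through the accuracy and specificity of the result.

### 4.2. Several released runs

A merger may hold a set $C$ of $k$ runs from the same backbone. Define its group $H_C$ from the pooled spaces $\sum_{s\in C}V_{s,b}$. Theorem 2 concerns only subspaces, so it applies to these spaces too.

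**Corollary 2 (Coalitions).** Assume (A1), and let $Y$ be derived from a $k$-set $C$ with $q$ bits. Suppose every $t$ pairwise disjoint $k$-sets are $\gamma$-separated, and (4) holds with $m^{kt}$ in place of $m^t$. There is a detector that lists at most $(t-1)k$ runs. The probability that $Y$ is accurate and $(\mu,\varepsilon)$-specific while the list contains no member of $C$ is at most $\delta$.

*Proof.* Replace $m^t$ by $m^{kt}$ in $K$, and test every family of $t$ pairwise disjoint $k$-sets. If any test abstains, output the empty list. Otherwise, the uncleared sets include no $t$ pairwise disjoint members. Output the union of a maximal disjoint family of them. This union has at most $(t-1)k$ elements and meets every uncleared set. There are at most $m^{kt}$ tests, so Lemmas 1 and 2 below, applied to the groups $H_C$, give the error bound. ∎

### 4.3. Detection from weights alone

The cosine score in [1] identifies a backbone by comparing the query with a mean reference adapter. When this cosine is large enough, the run can also be identified without executing the backbone.

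Fix $z=Pz'\ne0$ with $z'$ deterministic, such as the mean of the normalized runs. Use deployed coordinates and blockwise projections, and suppose

$$
c=\max_b\max_{s\ne s'}\|\Pi_{s,b}\Pi_{s',b}\|_{\rm op}<1 .
$$

This condition is equivalent to $\omega=1$. For each pair of runs, split $z=z_{s|s'}+z_{s'|s}$, where

$$
z_{s|s'}=\Pi_s^\perp(\Pi_s^\perp+\Pi_{s'}^\perp)^{-1}z .
$$

The part $z_{s|s'}$ lies in the directions hidden from run $s$. Clear $s$ if $\langle Y,z_{s|s'}\rangle\ge\frac12\langle Y,z\rangle$ for some $s'\ne s$.

**Proposition 2 (Residual inner products).** Assume (A1)–(A2), $r\le d-3$, and $c<1$. At most one run is uncleared, so the false-positive rate is at most $1/m$. If $Y\neq0$ is derived from run $s$ with $q$ bits, then for all $a,w>0$,

$$
\mathbb P\Big(\cos(Y,z)\ge a,\ \max_b\frac{\|Y_b\|^2}{\|Y\|^2}\le w,\ s\text{ is cleared}\Big)
\le 2^q m\exp\Big(-\frac{(d-r-2)(1-c)a^2}{32w}\Big).
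$$

The proof is in Supplementary Sec. A.5. Unlike Theorem 1, this test gives no guarantee against a merger that keeps its accuracy while removing its correlation with $z$.

## 5. Conclusion

Under a hidden uniform orientation, a low-rank adapter reveals only part of its backbone's coordinates. Every update computed from it inherits this limitation. For accurate, sufficiently specific updates and $r<d/2$, this is enough to distinguish reuse from independent training at false-positive rate $\omega/m$. That rate is optimal in the worst case over accuracy criteria.

The study is theoretical, and we have not measured $\gamma$ or $\mu$ on trained models. The general detector needs the backbone and extra training runs, and the degree of its polynomial cost can be large. The residual inner-product test is the natural candidate for experiments. Mergers that know the deployed backbone, or hold enough of its adapters to recover its orientation, remain outside the guarantee.

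## References

[1] K. Kawamoto, K. Watanabe, and H. Kera. Backbone-specific LoRA geometry: Orthogonality, superposition, and provenance. arXiv:2611.27201, 2026.

[2] E. J. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

[3] P. Yadav, D. Tam, L. Choshen, C. Raffel, and M. Bansal. TIES-Merging: Resolving interference when merging models. *NeurIPS*, 2023.

[4] L. Yu, B. Yu, H. Yu, F. Huang, and Y. Li. Language models are Super Mario: Absorbing abilities from homologous models as a free lunch. *ICML*, 2024.

[5] K. Watanabe, H. Kera, and K. Kawamoto. LoRA superposition across pretrained models. arXiv:2610.30691, 2026.

[6] S. Zhu, A. Ahmed, R. Kuditipudi, and P. Liang. Independence tests for language models. arXiv:2502.12292, 2025.

[7] Z. Yao, S. Liang, C. Yang, L. Chen, and G. Shi. Who trained this adapter? Watermark-free black-box provenance for stolen PEFT adapters. arXiv:2608.05036, 2026.

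[8] M. Christ, S. Gunn, T. Malkin, and M. Raykova. Provably robust watermarks for open-source language models. arXiv:2410.18861, 2024.

[9] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

[10] P. Fernandez, G. Couairon, T. Furon, and M. Douze. Functional invariants to watermark large transformers. *ICASSP*, 2024.

[11] H. Zhang, B. L. Edelman, D. Francati, D. Venturi, G. Ateniese, and B. Barak. Watermarks in the sand: Impossibility of strong watermarking for generative models. arXiv:2311.04378, 2023.

[12] J. Besag and P. Clifford. Generalized Monte Carlo significance tests. *Biometrika*, 76, 1989.

[13] M. Luby, M. Mitzenmacher, and M. A. Shokrollahi. Analysis of random processes via And–Or tree evaluation. *SODA*, 1998.

[14] F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *IMRN*, 2011. arXiv:0907.2858.

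[15] A. Romashchenko, A. Shen, and N. Vereshchagin. Combinatorial interpretation of Kolmogorov complexity. *Theoretical Computer Science*, 271, 2002.

[16] L. Gao, M. Junge, N. LaRacuente, and H. Li. Complete positivity order and relative entropy decay. arXiv:2209.11684, 2022.

[17] E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *GAFA*, 19, 2009.

[18] F. Ricci and E. M. Stein. Harmonic analysis on nilpotent groups and singular integrals II. *Journal of Functional Analysis*, 78, 1988.

[19] B. Zhang, Z. Zheng, Z. Chen, and J. Li. Beyond the permutation symmetry of transformers: The role of rotation for model fusion. *ICML*, 2025.

[20] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[21] G. W. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*, Sec. 4.4. Cambridge University Press, 2010.

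# Supplementary Material

## A. Proofs

### A.1. Proof of Theorem 1

**Lemma 1 (The source is rarely cleared).** If $Y$ is derived from run $s$ with $q$ bits, a given test clears $s$ with probability at most $2^{q+1}/K$.

*Proof.* Condition on $Z$, and first replace $u$ by a fixed string. Write $P=P_0h_0$, where $P_0$ is Haar in $G$ and $h_0$ is independently Haar in $H_s$. This gives $P$ the correct law. Since $h_0$ fixes $\tau'_s$, the update $Y$ depends only on $P_0$. Condition on $P_0$ as well, so that $S_Y$ is fixed.

Let $i$ be one of the two directions of run $s$. The root and its children in direction $i$ have labels

$$
P_0h_0,\quad P_0h_0h_1,\quad\dots,\quad P_0h_0h_{K-1}.
$$

These are independent and uniform on $P_0H_s$. For each of these $K$ vertices, $\operatorname{sc}_i$ is the same function of its label and of the rotations in its subtrees in the directions other than $i$. These families of rotations are disjoint and have the same law. The $K$ scores are therefore independent and identically distributed.

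Suppose the test selects direction $i$. The root $o$ is then accurate, and $\operatorname{dep}_i(o)$ is finite and minimal. By (3),

$$
\operatorname{sc}_i(o)=1+\min_{j\ne i}\operatorname{dep}_j(o)>\operatorname{dep}_i(o).
$$

The root thus has the strictly largest of the $K$ scores, which has probability at most $1/K$.

The actual update equals the update obtained from one of the $2^q$ fixed strings. A union bound over these strings and the two directions finishes the proof. ∎

**Lemma 2 (The test rarely abstains).** Suppose the tested runs are $\gamma$-separated and $K^{1/\gamma}\mu\le1/e$. Take $N$ as in Theorem 1. For every $(\mu,\varepsilon)$-specific $Y$ and every root label in $S_Y$, the test abstains with probability at most $1/K$.

*Proof.* Put $S=U_\varepsilon S_Y$, an open set of volume at most $\mu$. We first analyze the tree with $S$ as the set of accurate labels.

For a direction $i$, let $H_i$ be its group and let $E_if(g)=\int_{H_i}f(gh)\,dh$. Let $a_{i,k}(g)$ be the probability that $\operatorname{dep}_i\ge k$ at a vertex labelled $g$. Then $a_{i,0}=1$ and $a_{i,k+1}\le a_{i,k}$. Independence of the subtrees gives

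$$
a_{i,k+1}=1-(1-E_i\phi_{i,k})^{K-1}\le K\,E_i\phi_{i,k},
\qquad \phi_{i,k}=\mathbf 1_S\prod_{j\ne i}a_{j,k}. \tag{S1}
$$

In particular, $a_{i,k+1}$ is right-invariant under $H_i$.

Put $M_k=\int\mathbf 1_S\prod_ia_{i,k}$, so that $M_0\le\mu$. By (S1), invariance, and monotonicity in $k$,

$$
\int a_{i,k+1}^2\le K\int a_{i,k+1}E_i\phi_{i,k}=K\int a_{i,k+1}\phi_{i,k}\le KM_k. \tag{S2}
$$

Let $p=(1-\gamma)t\ge1$. Apply (2), taking for each run the product of the functions for its two directions. Cauchy–Schwarz then gives the first inequality in

$$
M_{k+1}\le\prod_{i=1}^{2t}\|a_{i,k+1}\|_{2p}
\le\prod_{i=1}^{2t}\Big(\int a_{i,k+1}^2\Big)^{1/(2p)}
\le(KM_k)^{1/(1-\gamma)}.
$$

The second inequality uses $0\le a_{i,k+1}\le1$ and $2p\ge2$. The third is (S2).

The numbers $x_k=K^{1/\gamma}M_k$ therefore satisfy $x_0\le1/e$ and $x_{k+1}\le x_k^{1/(1-\gamma)}$. Hence

$$
M_N\le\exp\big(-(1-\gamma)^{-N}\big)\le\exp(-e^{\gamma N})\le e^{-D}. \tag{S3}
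$$

We now pass to a fixed root label $g\in S_Y$. For $v\in U_\varepsilon$, use the same random rotations to grow trees from $g$ and from $vg$. Each label in the second tree is $v$ times the corresponding label in the first, and $vS_Y\subset S$. Depths increase when more vertices are accurate. If $\pi$ is the abstention probability at $g$, it follows that

$$
\pi\le\Big(\mathbf 1_S\prod_ia_{i,N}\Big)(vg)\qquad\text{for every }v\in U_\varepsilon .
$$

Integrating over $v$ gives $\pi\operatorname{vol}(U_\varepsilon)\le M_N$.

The group $SO(d)$ lies in the unit ball of a $d^2$-dimensional normed space. A maximal $\varepsilon$-separated subset therefore has at most $(3/\varepsilon)^{d^2}$ points. The open $\varepsilon$-balls around these points cover $SO(d)$ and have equal Haar measure. Thus $\operatorname{vol}(U_\varepsilon)\ge(\varepsilon/3)^{Ld^2}$. Together with (S3) and the definition of $D$, this gives $\pi\le1/K$. ∎

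**Completing the proof.** If no test abstains, every set of $t$ runs contains a cleared run. This proves part 1.

Since $K\le4\cdot2^qm^t/\delta$, condition (4) implies $K^{1/\gamma}\mu\le1/e$. The detector's randomness is independent of $(P,Y)$, so Lemma 2 applies conditionally on this pair. The source is unlisted only if some test clears it or some test abstains. The miss probability is therefore at most

$$
\binom mt\frac{2^{q+1}+1}{K}\le\delta .
$$

Finally, the first $N$ generations of a tree, including its root, have at most $(2tK)^N$ vertices. Since $N\le1+\gamma^{-1}\log D$, part 3 follows. ∎

### A.2. Proof of Theorem 2

**Products of blocks.** Put $p=(1-\gamma)t$. Apply (2) in the first block with the other coordinates fixed. The resulting $L^p$ norms are functions of the other coordinates and retain their invariances there. Induction and Fubini's theorem give (2) on $G$.

Decreasing $\gamma$ weakens (2), so we may treat each block separately and take the smallest constant. From now on, $G=SO(d)$ and $H_i=SO(W_i)$, with $W_i=V_i^\perp$.

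**Part 1, generation.** Write $x\wedge y=xy^\top-yx^\top$. Suppose two subspaces $W,W'$ contain a common unit vector $x$. Then $\mathfrak{so}(W)+\mathfrak{so}(W')$ contains $x\wedge y$ for every $y\in W+W'$. For $y,y'\perp x$,

$$
[x\wedge y,\ x\wedge y']=-\,y\wedge y'.
$$

The two algebras therefore generate $\mathfrak{so}(W+W')$.

Each $W_i$ has dimension above $d/2$, so any two intersect nontrivially. Their sum is $\mathbb R^d$ because $\bigcap_iV_i=\{0\}$. By induction, their algebras generate $\mathfrak{so}(d)$. The connected subgroups $H_i$ consequently generate $G$.

The compact sets $(H_1\cdots H_t)^n$ increase to $G$. By Baire's theorem, one has nonempty interior, and finitely many of its translates cover $G$. Hence $(H_1\cdots H_t)^{n_0}=G$ for some $n_0$.

**Part 1, an almost uniform density.** Let $\varphi:(H_1\times\dots\times H_t)^{n_0}\to G$ be multiplication, and let $\nu$ be the image of Haar measure. Since $\varphi$ is onto, $\nu$ has full support. By Sard's theorem, the coarea Jacobian $J$ of $\varphi$ is not identically zero.

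We use two standard facts.

- A nonzero real-analytic function $f$ on a compact connected analytic manifold satisfies $\operatorname{vol}\{|f|<x\}\le Cx^a$ for some $C,a>0$.
- Real algebraic sets of bounded degree and dimension $k$ in a fixed bounded region have uniformly bounded $k$-dimensional volume. This follows from the Crofton formula [20].

Apply the first fact to $J^2$ and the second to the regular fibres of $\varphi$. Splitting the domain at $J=x$ and using the coarea formula gives, with new constants,

$$
\nu(A)\le Cx^a+C\operatorname{vol}(A)/x\qquad(A\subset G,\ x>0).
$$

Optimizing in $x$ yields $\nu(A)\le C'\operatorname{vol}(A)^{\beta}$ for some $0<\beta<1$. Thus $\nu$ has a density $\kappa$, and

$$
\operatorname{vol}\{\kappa>y\}\le(C'/y)^{1/(1-\beta)}.
$$

In particular, $\kappa\in L^{1+\zeta}$ for some $\zeta>0$. By Young's inequality, some convolution power of $\kappa$ is in $L^2$, and the convolution square of that power is continuous. One more convolution with $\nu$ makes it strictly positive, because $\nu$ has full support.

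Write this last density as $\kappa_1=c_0+(1-c_0)\kappa_2$, with $0<c_0<1$ and $\kappa_2$ a bounded density. Then

$$
\kappa_1^{*j}-1=(1-c_0)^j(\kappa_2^{*j}-1),
$$

which tends to zero uniformly. So there is $n$ for which the operator $T=(E_1\cdots E_t)^n$ has a kernel within $1/4$ of $1$ everywhere.

**Part 1, entropy comparison.** Let $\rho$ and $\rho'$ be probability densities bounded above and away from zero. Write $\mathrm{KL}(\rho\|\rho')=\int\rho\log(\rho/\rho')$ and $\mathrm{KL}(\rho)=\mathrm{KL}(\rho\|1)$. The chain rule and data processing give

$$
\mathrm{KL}(\rho\|E_i\rho')=\mathrm{KL}(\rho\|E_i\rho)+\mathrm{KL}(E_i\rho\|E_i\rho')
\le \mathrm{KL}(\rho)-\mathrm{KL}(E_i\rho)+\mathrm{KL}(\rho\|\rho').
$$

Iterating from $\rho'=\rho$,

$$
\mathrm{KL}(\rho\|T\rho)\le n\sum_{i=1}^t\big(\mathrm{KL}(\rho)-\mathrm{KL}(E_i\rho)\big). \tag{S4}
$$

The kernel bound gives $\|T\rho-1\|_\infty\le\frac14\|\rho-1\|_1$. Using $\log x\le x-1$, the identity $\int T\rho=1$, and Pinsker's inequality,

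$$
\int\rho\log T\rho\le\int(\rho-1)(T\rho-1)\le\tfrac14\|\rho-1\|_1^2\le\tfrac12\mathrm{KL}(\rho).
$$

Thus $\mathrm{KL}(\rho\|T\rho)\ge\frac12\mathrm{KL}(\rho)$. Combining this with (S4),

$$
\sum_{i=1}^t\mathrm{KL}(E_i\rho)\le p\,\mathrm{KL}(\rho),\qquad p=t-\frac1{2n}. \tag{S5}
$$

Now take invariant functions $f_i$ bounded above and away from zero. Put $I=\int\prod_if_i$ and $\rho=I^{-1}\prod_if_i$. Invariance and the variational inequality for entropy give

$$
\mathrm{KL}(\rho)+\log I=\sum_i\int(E_i\rho)\log f_i
\le\frac1p\sum_i\Big(\mathrm{KL}(E_i\rho)+\log\int f_i^p\Big).
$$

By (S5), $I\le\prod_i\|f_i\|_p$. Adding a positive constant to each $f_i$ and letting it tend to zero covers all bounded $f_i\ge0$. This proves part 1 with $\gamma=1/(2nt)$.

**Part 2.** We use the following result [14, Theorem 6]. Let $G$ be a compact connected Lie group with a bi-invariant metric, and let $H_i$ be connected Lie subgroups. Let $Q_i$ project the Lie algebra of $G$ onto the orthogonal complement of the Lie algebra of $H_i$. If $\sum_iQ_i\preceq p\,\mathrm{Id}$, then $\int\prod_if_i\le\prod_i\|f_i\|_p$ for nonnegative right-$H_i$-invariant functions $f_i$.

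Here $Q_i\Omega=\Omega-\Pi_i^\perp\Omega\Pi_i^\perp$. Hence $\sum_iQ_i\preceq t(1-\lambda)\,\mathrm{Id}$, which proves part 2.

**Part 3.** Let $X_1,X_2,X_3$ be orthonormal bases of the three spaces, and let $X_0$ be one of the orthogonal complement of their sum. The square matrix $X=[X_0\ X_1\ X_2\ X_3]$ satisfies $\|X\|_{\rm op}^2\le3$ and $\|X^{-1}\|_{\rm op}\le1/\xi$.

Split $R=X^{-\top}$ into the corresponding column blocks $R_0,\dots,R_3$. The columns of $R_j$ are orthogonal to $V_i$ whenever $i\ne j$. For each pair $(j,k)$, choose $i\in\{1,2,3\}\setminus\{j,k\}$. Then

$$
R_j^\top\Omega R_k=R_j^\top\Pi_i^\perp\Omega\Pi_i^\perp R_k .
$$

Since $\Omega=X(R^\top\Omega R)X^\top$,

$$
\|\Omega\|^2\le9\|R^\top\Omega R\|^2
\le9\sum_{i=1}^3\|R^\top\Pi_i^\perp\Omega\Pi_i^\perp R\|^2
\le\frac9{\xi^4}\sum_{i=1}^3\|\Pi_i^\perp\Omega\Pi_i^\perp\|^2 .
$$

This gives $\lambda\ge\xi^4/27$. For mutually orthogonal spaces, $X$ is orthogonal and the factor $9/\xi^4$ becomes $1$. ∎

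### A.3. Proof of Proposition 1

Fix $j$ runs and one block. Let $\Psi(\eta,\mathbf A_1,\dots,\mathbf A_j)$ be the Gram determinant of the $jr$ columns of their final $\mathbf B$ blocks, as a function of the step size and initializations. Each SGD step is analytic, so $\Psi$ is analytic.

Let $\bar{\mathbf G}_s$ be this block of run $s$'s summed gradient at zero update, and let $c_{\rm L}>0$ be the LoRA scale. During the finitely many steps, both factors move by $O(\eta)$. The final block is therefore

$$
-\eta\,c_{\rm L}\,\bar{\mathbf G}_s\mathbf A_s^\top+O(\eta^2),
$$

where $\mathbf A_s$ here denotes the initial factor of the module containing the block.

Each $\bar{\mathbf G}_s$ has rank at least $jr$. We can thus choose the initializations successively so that the $jr$ leading columns are independent. For this choice, $\Psi$ is a nonzero analytic function of $\eta$ and has at most countably many zeros. For every other $\eta$, $\Psi$ is a nonzero analytic function of the initializations, so it vanishes with probability zero. A finite union over blocks and sets of runs completes the proof. ∎

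### A.4. Proof of Theorem 3

**Part 1.** Choose a block $b$ and a unit vector $v$ contained in $V_{s,b}$ for $\omega$ values of $s$. Let $y_0$ be the update whose first column in block $b$ is $v$, with all other entries zero. Let $\mathcal R$ be the union of the closed $\varepsilon$-balls around $y_0,\tau'_1,\dots,\tau'_m$. The query $Y=Py_0$ is accurate and independent of $\sigma$.

If $g\in U_\varepsilon S_Y$, then $g^{-1}Y$ is within $2\varepsilon$ of one of these $m+1$ centres. For Haar $g$, the update $g^{-1}Y$ is uniform on a fixed sphere of dimension $d-1$. Hence $Y$ is $(\mu,\varepsilon)$-specific once $\varepsilon$ is small enough, uniformly in $P$.

For each of the $\omega$ runs, write $v=\mathbf B'_{s,b}x_s$. Then $P_bv=\mathbf B_{s,b}x_s$, so $Y$ is derived from that run with $q=0$. Conditional on $\sigma$ being any one of these runs, the detector must report reuse with probability at least $1-\delta$. Averaging over $\sigma$ proves the claim.

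**Part 2.** For each fixed string $u$, the output is independent of $P$. It is therefore both specific and accurate with probability at most $\mu$. Sum over the $2^q$ strings.

**Part 3.** Let $Z$ consist of independent Haar elements $g_1,\dots,g_{2^q}$. Given $P$, the updates $g_jY_0$ are independently accurate with probability $\mu_0$. Let $u$ name an accurate one if there is one. The failure probability is at most $\exp(-2^q\mu_0)\le\delta$.

We have $S_{gY_0}=gS_{Y_0}$, and $U_\varepsilon$ is invariant under conjugation. Every candidate is thus $(\mu,\varepsilon)$-specific. The output does not depend on $\sigma$. ∎

### A.5. Concentration estimates

In the Frobenius metric, $SO(k)$ has Ricci curvature $(k-2)/4$. The Bakry–Émery concentration inequality [21] therefore gives the following bound. On a product of groups $SO(k_b)$ with all $k_b\ge k\ge3$, every $\Lambda_0$-Lipschitz function $f$ satisfies

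$$
\mathbb P(f\ge\mathbb Ef+x)\le\exp\Big(-\frac{(k-2)x^2}{8\Lambda_0^2}\Big),\qquad x>0. \tag{S6}
$$

**Proof of (1).** The function $f(g)=\psi(g^{-1}Y)$ has Lipschitz constant at most $\Lambda\max_b\|Y_b\|$. Multiplying $g$ by an element of $U_\varepsilon$ changes $f$ by at most $\Lambda\varepsilon\|Y\|\le\Gamma/2$. Thus $f\ge\mathbb Ef+\Gamma/2$ on $U_\varepsilon S_Y$. Apply (S6) with $k=d$. ∎

**Proof of Proposition 2.** Since $z_{s|s'}+z_{s'|s}=z$, at least one run of every pair is cleared.

Two orthogonal projections satisfy $\|\Pi+\Pi'\|_{\rm op}\le1+\|\Pi\Pi'\|_{\rm op}$. Hence $Q=\Pi_s^\perp+\Pi_{s'}^\perp\succeq(1-c)I$, and

$$
\|z_{s|s'}\|^2+\|z_{s'|s}\|^2=\langle z,Q^{-1}z\rangle\le\frac{\|z\|^2}{1-c}.
$$

Condition on $Z$, replace $u$ by a fixed string, and write $P=P_0h$ as in Lemma 1. Given $P_0$, the update $Y$ is fixed. Suppose it satisfies the stated block-energy bound. With $z'_{s|s'}$ denoting the fixed reference version of $z_{s|s'}$,

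$$
\langle Y,z_{s|s'}\rangle=f(h):=\langle P_0^{-1}Y,\ hz'_{s|s'}\rangle .
$$

The columns of block $b$ of $z'_{s|s'}$ lie in $V_{s,b}^\perp$, so $\mathbb Ef=0$. By Cauchy–Schwarz, $f$ has Lipschitz constant at most

$$
\max_b\|Y_b\|\,\|z_{s|s'}\|\le\|Y\|\,\|z\|\sqrt{\frac{w}{1-c}} .
$$

If $\cos(Y,z)\ge a$ and $s'$ clears $s$, then $f(h)\ge a\|Y\|\|z\|/2$. Apply (S6) on $H_s$ with $k=d-r$. A union bound over $s'$ and the $2^q$ strings completes the proof. ∎
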